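# A Short Convergence Proof for Approximated Multilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilevel optimization problem can be approximated by running $T$ steps of an iterative method at each lower level. Sato, Tanaka, and Takeda showed that the optimal values and solutions of this approximation converge to those of the original problem as $T\to\infty$. Most of their proof establishes the continuity of the exact objective function, by induction over the levels and the theory of point-to-set mappings. In this paper, we show that this part can be deleted, because the exact objective function is a uniform limit of the approximated ones. What remains is a proof of a few lines that never uses the optimality of a lower level. It covers every instance covered by the earlier proof and needs no boundedness assumption. A short supplementary lemma also admits discontinuous iterative methods when the lower-level solutions are locally bounded. A polynomial example shows that the conclusion can fail when both continuity and local boundedness are absent.

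## 1 Introduction

**Multilevel optimization.** Suppose that $n$ decision-makers act in turn, each observing the earlier decisions and anticipating the later ones. When every lower-level decision is unique, the first decision-maker solves

$$
\begin{aligned}
\min_{x_1\in S_1}\ & f_1(x_1,x_2^*,\dots,x_n^*)\quad\text{s.t.}\\
& x_2^*=\operatorname*{argmin}_{x_2\in\mathbb R^{d_2}} f_2(x_1,x_2,x_3^*,\dots,x_n^*)\quad\text{s.t.}\\
&\qquad\ddots\\
&\qquad\quad x_n^*=\operatorname*{argmin}_{x_n\in\mathbb R^{d_n}} f_n(x_1,\dots,x_n),
\end{aligned}
\tag{1}
$$

where $S_1\subseteq\mathbb R^{d_1}$ is nonempty. Substituting the exact lower-level solutions into $f_1$ gives a function $F_1$ of $x_1$ alone. Substituting the results of $T$ iterations gives a computable function $\tilde F_T$. The question is whether minimizing $\tilde F_T$ solves (1) in the limit.

**Existing study on bilevel optimization.** For $n=2$, Franceschi et al. used this approximation for hyperparameter optimization [4] and later proved its convergence [5]. Liu et al. [9] gave a general scheme for such proofs that also allows nonunique lower-level solutions. Some regularity is unavoidable: Bolte et al. [2] showed that every semialgebraic function, continuous or not, is the value function of a polynomial bilevel problem.

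**Existing study on multilevel optimization.** Sato, Tanaka, and Takeda [10] extended the approximation to arbitrary $n$. Their main result [10, Theorem 4] is the convergence theorem studied here. Later papers such as [6, 7] address a different question, the convergence of gradient methods based on implicit differentiation. We know of no proof of the $n$-level theorem other than the one in [10].

**Contribution of this paper.** We give a self-contained proof of [10, Theorem 4] whose only tools are compactness and the continuity of uniform limits. The earlier proof first establishes that $F_1$ is continuous and then that $\tilde F_T\to F_1$ uniformly. We observe that the second fact implies the first in the setting of that proof. This removes the induction over levels, the point-to-set mappings, and the preliminary existence theorem. The tools are classical, and our contribution is this shortcut, together with an example that clarifies the hypotheses.

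## 2 Related existing proofs

### 2.1 Existing proofs for bilevel optimization problems

In [5], the continuity of $F_1$ is derived from the uniqueness and boundedness of the lower-level solution. Convergence then follows from a stability theorem for minimizers, taken from Dontchev and Zolezzi [3]. In [9], lower semicontinuity of $F_1$ suffices, and it is verified through continuity properties of the lower-level solution mapping. Both works thus obtain the regularity of $F_1$ by analyzing the lower-level problem.

### 2.2 Existing proof for multilevel optimization problems

The proof in [10, Supplementary materials A.1 and A.2] follows the same plan in three steps.

1. Hogan's theorem on optimal set mappings [8, Corollary 8.1] is applied at levels $n,n-1,\dots,2$. This shows that $F_1$ is continuous and gives the existence theorem [10, Theorem 2].
2. A Lipschitz estimate shows that $\tilde F_T\to F_1$ uniformly.
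3. The stability theorem [5, Theorem A.1], stated for continuous functions, is applied to $\tilde F_T$ and $F_1$.

We retain Step 2, replace Step 3 by the two standard inequalities behind it, and omit Step 1. None of the cited results is used below.

## 3 Multilevel optimization problems and their approximation

In this section, we fix the notation and state the theorem.

### 3.1 Optimal responses of the lower levels

Put $U_i=S_1\times\mathbb R^{d_2}\times\dots\times\mathbb R^{d_i}$, and let $f_1,\dots,f_n\colon U_n\to\mathbb R$. The reduced objective functions $F_i$ and the optimal responses $r_i$ are defined from level $n$ upward. Given $(x_1,\dots,x_i)\in U_i$, set $x_j=r_j(x_1,\dots,x_{j-1})$ successively for $j=i+1,\dots,n$, and let

$$
F_i(x_1,\dots,x_i)=f_i(x_1,\dots,x_n).
$$

For $i\ge2$ and $u\in U_{i-1}$, let $r_i(u)$ be the minimizer of $F_i(u,\cdot)$ over $\mathbb R^{d_i}$. The decisions that follow $x_1$ are

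$$
x_i^*(x_1)=r_i\bigl(x_1,x_2^*(x_1),\dots,x_{i-1}^*(x_1)\bigr)\qquad(i=2,\dots,n),
$$

and Problem (1) reads

$$
\min_{x_1\in S_1}F_1(x_1).\tag{2}
$$

The following restates [10, Assumption 1].

**Assumption 1.**

- (i) The set $S_1$ is compact.
- (ii) The functions $f_1,\dots,f_n$ are continuous on $U_n$.
- (iii) For every $i\ge2$ and $u\in U_{i-1}$, the function $F_i(u,\cdot)$ has exactly one minimizer.
- (iv) The solution of each lower level stays bounded when $x_1$ ranges over $S_1$.

### 3.2 Approximation by iterative methods

Fix initial points $x_i^{(0)}$ and update maps $\Phi_i^{(t)}$, which may depend on $T$. For $i=2,\dots,n$ in this order, compute

$$
x_i^{(t)}=\Phi_i^{(t)}\bigl(x_1,x_2^{(T)},\dots,x_{i-1}^{(T)},x_i^{(t-1)}\bigr)\qquad(t=1,\dots,T).
$$

The final iterates are functions of $x_1$, and the approximated problem is

$$
\min_{x_1\in S_1}\tilde F_T(x_1),\qquad
\tilde F_T(x_1)=f_1\bigl(x_1,x_2^{(T)}(x_1),\dots,x_n^{(T)}(x_1)\bigr).\tag{3}
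$$

We write $v=\inf_{S_1}F_1$ and $v_T=\inf_{S_1}\tilde F_T$ for the optimal values. The following restates [10, Assumption 3].

**Assumption 2.**

- (i) There is a constant $\nu>0$ such that $f_1(x_1,\cdot,\dots,\cdot)$ is $\nu$-Lipschitz for every $x_1\in S_1$.
- (ii) For every $i\ge2$, we have $\sup_{x_1\in S_1}\|x_i^{(T)}(x_1)-x_i^*(x_1)\|\to0$ as $T\to\infty$.

The proof in [10] relies on both of the following properties.

- **(C)** Each $\tilde F_T$ is continuous on $S_1$.
- **(B)** Each $r_i$ is bounded near every point of $U_{i-1}$.

Property (C) is used tacitly in Step 3 of that proof, as a hypothesis of the stability theorem. It holds whenever the update maps are continuous, since $\tilde F_T$ is then a finite composition of continuous maps. In particular, it holds for the gradient method of [10], which differentiates the update maps. Property (B) is the meaning given to Assumption 1-(iv) in Step 1.

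We need only one of the two properties, and either will do.

**Theorem 3.** *Suppose that Assumptions 1-(i)–(iii) and 2 hold, together with (C) or (B). Then Problem (2) has an optimal solution, and:*

*(a) $v_T\to v$ as $T\to\infty$.*

*(b) If $x_{1,T}^*$ is an optimal solution of Problem (3) for each $T$, then $\{x_{1,T}^*\}$ has a convergent subsequence, and the limit of every convergent subsequence is an optimal solution of Problem (2).*

This is [10, Theorem 4] at full strength. If Assumption 1-(iv) is understood as (B), as in the proof in [10], then Theorem 3 adds no hypothesis. If it is understood as boundedness in $x_1$ alone, then Theorem 3 uses only the tacit property (C), which cannot simply be dropped (Section 5).

## 4 Proposed proof: Continuity from the approximated problem

### 4.1 Proof of Theorem 3 under (C)

*Proof.* By Assumption 2,

$$
\varepsilon_T:=\sup_{S_1}|\tilde F_T-F_1|
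\le\nu\sum_{i=2}^n\sup_{S_1}\|x_i^{(T)}-x_i^*\|\longrightarrow0.
$$

Hence $F_1$ is continuous, being a uniform limit of continuous functions. It therefore attains its infimum $v$ on the compact set $S_1$.

Taking infima in $F_1-\varepsilon_T\le\tilde F_T\le F_1+\varepsilon_T$ gives $|v_T-v|\le\varepsilon_T$, which proves (a).

For (b), a convergent subsequence exists because $S_1$ is compact. Moreover,

$$
F_1(x_{1,T}^*)\le v_T+\varepsilon_T\le v+2\varepsilon_T.
$$

Along any subsequence converging to a point $\bar x_1\in S_1$, continuity gives $F_1(\bar x_1)\le v$. Thus $\bar x_1$ is optimal. ∎

This argument replaces all three steps of Subsection 2.2. It does not involve $f_2,\dots,f_n$, so additional levels cause no additional work.

### 4.2 Discontinuous iterative methods

Property (C) entered the proof only to show that $F_1$ is continuous. The same proof therefore gives Theorem 3 under (B), once we have the next lemma.

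**Lemma 4.** *Under Assumptions 1-(ii), 1-(iii), and (B), the function $F_1$ is continuous.*

The one-paragraph proof is in Supplementary material A.1. The lemma is needed only when some $\tilde F_T$ is discontinuous, a case that the proof in [10] does not cover as written.

### 4.3 Removing the Lipschitz assumption

If $x_2^*,\dots,x_n^*$ are bounded on $S_1$, then Assumption 2-(i) can also be omitted. Indeed, by Assumption 2-(ii), the arguments of $f_1$ in (2) and (3) lie in one compact subset of $U_n$ for all large $T$. The function $f_1$ is uniformly continuous on that set, so again $\varepsilon_T\to0$. The rest of the proof is unchanged.

## 5 An example on the role of the assumptions

We now show that boundedness in $x_1$ alone is insufficient when arbitrary update maps are allowed. Take $n=4$, scalar variables, $S_1=[0,1]$, and

$$
\begin{aligned}
f_1&=x_1^2-x_1+x_2+x_3, & f_2&=(x_2-x_1)^2,\\
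f_3&=(x_3-1)^2+2x_2x_3x_4, & f_4&=(1+x_4^2)(1-x_2x_3x_4)^2.
\end{aligned}
\tag{4}
$$

At level 2, use steepest descent with initial point $0$ and step size $1/4$. At levels 3 and 4, let each update return the exact optimal response. The lowest level detects whether $x_2x_3$ vanishes by trying to invert it. A similar device appears in [2, proof of Theorem 2.12].

**Theorem 5.** *Instance (4) satisfies Assumptions 1-(i)–(iii) and 2. For each $i\ge2$, the function $x_i^*$ is bounded on $S_1$, and so is $r_i(\cdot,x_2,\dots,x_{i-1})$ for any fixed $x_2,\dots,x_{i-1}$. Nevertheless, Problem (2) has no optimal solution, and the optimal solutions of Problem (3) converge to a maximizer of $F_1$.*

The verification is in Supplementary material A.2. The example does not contradict the arguments of [10], since it violates both (B) and (C). It shows that the existence theorem [10, Theorem 2] needs more than boundedness in $x_1$ alone.

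## 6 Conclusion

**Summary.** We have proved the convergence theorem of Sato, Tanaka, and Takeda by passing continuity from the approximated objective functions to the exact one. For continuous iterative methods, the proof needs no analysis of the lower-level problems, and it gives the existence of an optimal solution along the way.

**Limitation and future work.** For discontinuous iterative methods, we still use an induction over levels, although an elementary one. As in [5, 10], the uniform convergence of the lower-level iterates is assumed. Verifying it for $n\ge3$ is a separate task, because each intermediate level minimizes a function that itself changes with $T$. Convenient sufficient conditions on $f_2,\dots,f_n$ would be a useful complement to the theorem.

## Supplementary materials

## A Proofs

### A.1 Proof of Lemma 4

We use the standard subsequence argument behind Berge's maximum theorem [1] and [5, Theorem 3.1], with all earlier decisions forming the parameter. The order of the induction is that of [10].

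*Proof.* Let $2\le i\le n$, and suppose that $r_{i+1},\dots,r_n$ are continuous, which is vacuous for $i=n$. Then $F_i$ is continuous. Let $u_k\to u$ in $U_{i-1}$. By (B), the sequence $\{r_i(u_k)\}$ is bounded. If $z$ is any of its accumulation points, passing to the limit along a subsequence in

$$
F_i\bigl(u_k,r_i(u_k)\bigr)\le F_i\bigl(u_k,r_i(u)\bigr)
$$

gives $F_i(u,z)\le F_i(u,r_i(u))$, so $z=r_i(u)$ by uniqueness. Hence $r_i(u_k)\to r_i(u)$. By downward induction, $r_n,\dots,r_2$ are continuous, and so is $F_1$. ∎

### A.2 Proof of Theorem 5

*Proof.* We solve the levels from the bottom.

At level 4, if $x_2x_3\ne0$, then the nonnegative function $f_4$ vanishes only at $x_4=1/(x_2x_3)$. If $x_2x_3=0$, then $f_4=1+x_4^2$ has the unique minimizer $0$. Therefore

$$
F_3(x_1,x_2,x_3)=
\begin{cases}
(x_3-1)^2 & (x_2x_3=0),\\
(x_3-1)^2+2 & (x_2x_3\ne0).
\end{cases}
$$

At level 3, if $x_2=0$, then the unique minimizer is $r_3=1$. If $x_2\ne0$, then $x_3=0$ has value $1$ and every other point has value at least $2$, so $r_3=0$. At level 2, the unique minimizer is $r_2(x_1)=x_1$. Assumptions 1-(i)–(iii) thus hold, and

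$$
(x_2^*,x_3^*,x_4^*)(x_1)=
\begin{cases}
(0,1,0) & (x_1=0),\\
(x_1,0,0) & (0<x_1\le1).
\end{cases}
$$

These functions are bounded. The other boundedness claim holds because $r_2(x_1)=x_1$, while $r_3$ and $r_4$ do not depend on their first argument. Substitution gives $F_1(0)=1$ and $F_1(x_1)=x_1^2$ for $x_1>0$. The infimum $0$ is not attained.

For the approximation, the update at level 2 is $x_2^{(t)}=(x_1+x_2^{(t-1)})/2$. Hence $x_2^{(T)}(x_1)=(1-2^{-T})x_1$, which for $T\ge1$ vanishes exactly when $x_1=0$. It follows that $x_3^{(T)}=x_3^*$ and $x_4^{(T)}=x_4^*$, so Assumption 2-(ii) holds. Assumption 2-(i) holds because $f_1$ depends on the lower-level variables only through the term $x_2+x_3$.

Finally, $\tilde F_T(x_1)=F_1(x_1)-2^{-T}x_1$ has the unique minimizer $x_{1,T}^*=2^{-T-1}$. These points converge to $0$, where $F_1$ takes its maximum value $1$. ∎
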